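\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myLem}{Lemma}
\newtheorem{myRem}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Gain Thresholds for Heterogeneous Platoons with Nearly Acyclic Interactions:\\ A Jump at Three Rewired Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous third-order vehicles on a directed acyclic graph can be stabilized by static gains that each vehicle computes from its own model and in-degree. This paper determines how far such a design extends to graphs with cycles. We consider unweighted leader-rooted graphs with $N$ followers. Lags and nominal gains come from a fixed compact set of positive values in which the velocity gain exceeds the lag times the position gain. This covers the Riccati design of Zheng \emph{et al.} for lags up to $\sqrt3$~s. We study the least coupling gain above which all platoons in a class of graphs are stable, and find that: 1) if one or two links of an acyclic graph change sender, it is $\Theta(N^2)$, $\Theta(N^{4/3})$ or $\Theta(N)$, according to the sign of one parameter; 2) with three such links it jumps to $(\Theta(N/\ln N))^{N/3}$; 3) up to factors polynomial in $N$, it is $\lfloor N/3\rfloor!$ over all graphs, and $2^{b/3}$ if $b$ links are added to an acyclic graph, $1\le b\le N-3$. The three-link lower bound extends, as a bound on the spread of local time scales, to arbitrary static gains that depend on vehicle identity and in-degree and have positive position entries.
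\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle} platoons are easiest to assemble when each member can set its controller without knowing the whole communication network. For identical vehicles, stability is governed by the eigenvalues of a graph Laplacian~\cite{fax,zheng16}, which are global quantities. For different vehicles, even this reduction is generally unavailable.

Zheng, Bian, Li and Li~\cite{zheng18} removed both difficulties for directed acyclic graphs (DAGs). There the characteristic polynomial splits into one cubic per vehicle. They obtained the exact stability region and a design based on an algebraic Riccati equation (ARE). In that design, each vehicle divides a nominal gain by its in-degree and multiplies it by a coupling gain. Any coupling gain of at least $1/2$ works, for any platoon size. Acyclicity, however, is also a global property. A vehicle that attaches a link to the wrong sender may create a cycle without changing any in-degree, and hence without changing any gain.

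Several results apply to graphs with cycles. For identical agents, Riccati gains are stabilizing when the coupling gain is at least $1/(2\min\re\lambda)$, where $\lambda$ ranges over the relevant Laplacian eigenvalues~\cite{tuna,zhang}. An exact eigenvalue test for double integrators is given in~\cite{yu}. Long directed rings are unstable under fixed gains~\cite{studli}, and Tegling \emph{et al.}~\cite{tegling} extended this to graph families in which suitable complex eigenvalues approach the origin. They did not determine how these eigenvalues scale in general families. Graphs with real Laplacian spectrum are studied in~\cite{real}, and phase conditions for heterogeneous agents in~\cite{wang}. To our knowledge, the worst-case gain has not been determined as a function of the distance from acyclicity, even for identical vehicles.

In this paper, we determine it for unweighted leader-rooted graphs with $N$ followers. Our contributions are:
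\begin{enumerate}
\item We prove a sufficient stability condition on arbitrary such graphs, for heterogeneous vehicles from a compact fleet (Definition~\ref{def:fleet}). Besides $N$, it uses one graph parameter, computed after deleting two vehicles of our choice (Theorem~\ref{th:upper}). After one or two links of a DAG are rewired, a coupling gain $O(N^2)$ suffices. The rule of~\cite{tuna,zhang} can ask for $N^{(1-o(1))N}$ on the same class.
\item For the same fleets, we give matching lower bounds (Theorem~\ref{th:main}). The threshold is polynomial for two rewired links and $(\Theta(N/\ln N))^{N/3}$ for three. Over all graphs it is $\lfloor N/3\rfloor!$ up to polynomial factors. On a logarithmic scale, three wrong links are therefore as costly as any number.
\item We show that the jump remains when vehicles use arbitrary static gains, with positive position entries, that depend on their identities and in-degrees (Theorem~\ref{th:table}).
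\end{enumerate}
The lower bounds do not cover designs that use the whole graph to give different vehicles different gains.

Several tools are borrowed. Eliminating vertices of a random walk is stochastic complementation~\cite{meyer}. Lemma~\ref{lem:sector} adapts the polygon argument of Dmitriev and Dynkin~\cite{dd}; see also~\cite{agaev}. The factorial graph and the shortest-path estimate follow Aksoy, Chung and Peng~\cite{aksoy}. The lower bound for one link refines the known ring instability~\cite{studli,tegling}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:upper} proves the stability condition, and Section~\ref{sec:lower} constructs the unstable topologies. Section~\ref{sec:are} applies the results to the ARE design, and Section~\ref{sec:end} concludes.

\emph{Notations}: We write $\mathcal N=\{1,\dots,N\}$, with $N\ge3$, and $\jj=\sqrt{-1}$. The submatrix of $W$ with rows $R$ and columns $S$ is $W_{RS}$. The letters $c,C$ denote positive constants that may change between formulas. They depend at most on the fleet. The relation $f\asymp g$ means $cg\le f\le Cg$.

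\section{Problem Statement: Platoons with Nearly Acyclic Interactions}\label{sec:problem}

\subsection{Platoon Model}
We use the model of~\cite{zheng18} with all states measured.

\subsubsection{Vehicles and formation}
Follower $i\in\mathcal N$ obeys
\[
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i,\qquad\tau_i>0.
\]
The leader, vehicle $0$, has constant speed. For a desired gap $d_0$, the errors are $\hat x_i=[p_i-p_0+id_0,\ v_i-v_0,\ a_i]^T$ and $\hat x_0=0$.

\subsubsection{Information flow}
Follower $i$ \emph{hears} a set $\mathcal N_i\subseteq\{0,\dots,N\}\setminus\{i\}$ of senders. Its in-degree is $g_i=|\mathcal N_i|\ge1$. For $i,l\in\mathcal N$, let $W_{il}=1/g_i$ if $l\in\mathcal N_i$, and $W_{il}=0$ otherwise. Thus $W$ describes a random \emph{walk} that moves from a follower to one of its senders, chosen uniformly, and stops at $0$. The graph is \emph{rooted} if the walk can reach $0$ from every follower. In that case $W$ has spectral radius less than one.

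\subsubsection{Controller}
With $k_i=[k_{ip},k_{iv},k_{ia}]^T$, the input is
\[
u_i=-k_i^T\sum_{l\in\mathcal N_i}(\hat x_i-\hat x_l).
\]
Write $k_i(s)=k_{ia}s^2+k_{iv}s+k_{ip}$. The closed-loop poles are the roots of
\begin{equation}\label{eq:chi}
\chi(s)=\det\big(\diag\{s^2(\tau_is+1)\}+\diag\{g_ik_i(s)\}(I-W)\big).
\end{equation}
This polynomial has degree $3N$ and leading coefficient $\prod_i\tau_i$. The platoon is \emph{stable} if all roots have negative real part. Where no $k_i(s)$ vanishes, $\chi(s)=0$ if and only if $Z+I-W$ is singular, with
\begin{equation}\label{eq:z}
Z=\diag\{z_i\},\qquad z_i=\frac{s^2(\tau_is+1)}{g_ik_i(s)}.
\end{equation}

\subsection{The Threshold Problem}

\begin{myDef}\label{def:fleet}
A \emph{fleet} $\mathcal F$ is a nonempty compact set of \emph{types} $(\tau,h_p,h_v,h_a)\in(0,\infty)^4$ satisfying $h_v>\tau h_p$. Follower $i$ has a type $(\tau_i,h_i)\in\mathcal F$ and a \emph{coupling gain} $\beta_i>0$, and it uses $k_i=\beta_ih_i/g_i$. We set
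\begin{equation}\label{eq:nu}
\delta=\max_{\mathcal F}(\tau h_v-h_a),\qquad
\nu=\begin{cases}1,&\delta>0,\\ 1/3,&\delta=0,\\ 0,&\delta<0.\end{cases}
\end{equation}
\end{myDef}

The inequality $h_v>\tau h_p$ is the condition found in~\cite{zheng18} for stability without acceleration feedback. Section~\ref{sec:are} verifies it for ARE gains with $\tau\le\sqrt3$.

\begin{myDef}
The \emph{threshold} $\beta^*(\mathsf G)$ of a class $\mathsf G$ of rooted graphs is the infimum of all $\beta>0$ such that the platoon is stable for every graph in $\mathsf G$, every choice of types in $\mathcal F$, and all $\beta_i\ge\beta$.
\end{myDef}

Rooted DAGs have threshold zero by~\cite[Theorem~2]{zheng18}. We ask for the thresholds of three larger classes on $N$ followers:
\begin{enumerate}
\item \emph{Rewired links}: $\mathsf R(N,b)$ contains the rooted graphs obtained from a rooted DAG by changing the senders of at most $b$ links. All in-degrees are preserved.
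\item \emph{Added links}: $\mathsf A(N,b)$ contains the graphs obtained from a rooted DAG by adding at most $b$ links.
\item \emph{All topologies}: $\mathsf G(N)$ contains all rooted graphs.
\end{enumerate}
As in~\cite{zheng18}, the order of a DAG need not be the order on the road.

\section{Stability Beyond Acyclic Graphs}\label{sec:upper}

We exclude imaginary roots of~\eqref{eq:chi} with one test for low frequencies and one for high frequencies. In Lemmas~\ref{lem:schur}--\ref{lem:sector}, $W$ is any nonnegative matrix with row sums at most one and spectral radius less than one. The walk moves to $0$ with the missing probability.

\subsection{Reduction to Anchor Vehicles}
Choose a set $S\subseteq\mathcal N$ of \emph{anchors} and let $R=\mathcal N\setminus S$. For $q,r\in S$, define
\begin{gather*}
\Gamma=\Gamma^S=(I-W_{RR})^{-1},\qquad t(S)=\operatorname{tr}\Gamma^S,\\
\varphi^r=\Gamma W_{Rr},\quad E^q=W_{qR}\Gamma,\quad Q_{qr}=W_{qr}+W_{qR}\varphi^r.
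\end{gather*}
Stop the walk when it next enters $S\cup\{0\}$. From $i\in R$, it makes $\Gamma_{il}$ visits to $l$ on average and stops at $r$ with probability $\varphi^r_i$. From the anchor $q$, the corresponding quantities are $E^q_l$ and $Q_{qr}$.

Let $\pi_{il}$ be the probability that the stopped walk from $i$ visits $l$. The Markov property gives $\Gamma_{il}=\pi_{il}\Gamma_{ll}$ and $\varphi_i^r\ge\pi_{il}\varphi_l^r$. Hence
\begin{equation}\label{eq:green}
\Gamma_{il}\le\Gamma_{ll},\qquad \Gamma_{il}\varphi^r_l\le\Gamma_{ll}\varphi^r_i .
\end{equation}
On $R_r=\{i\in R:\varphi^r_i>0\}$, put $H^r_{il}=\Gamma_{il}\varphi^r_l/\varphi^r_i$. By~\eqref{eq:green}, the nonnegative matrices $\Gamma$ and $H^r$ have row sums at most $t(S)$.

\begin{myLem}\label{lem:schur}
Let $t=t(S)$ and $\bar z=\max_i|z_i|$, and suppose $t\bar z\le1/4$. Then the equations
\begin{equation}\label{eq:xi}
\xi^r_i=1-\sum_{l\in R_r}H^r_{il}z_l\xi^r_l,\qquad i\in R_r,
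\end{equation}
have a unique solution, and $|\xi^r_i-1|\le\frac43t\bar z$. The $RR$ block of $Z+I-W$ is invertible, and its Schur complement $M$ has entries
\begin{subequations}\label{eq:M}
\begin{align}
M_{qq}&=1-Q_{qq}+z_q+\sum_{i\in R_q}E^q_i\varphi^q_iz_i\xi^q_i,\label{eq:Md}\\
M_{qr}&=-W_{qr}-\sum_{i\in R_r}W_{qi}\varphi^r_i\xi^r_i,\qquad q\ne r.\label{eq:Mo}
\end{align}
\end{subequations}
\end{myLem}
\begin{IEEEproof}
The right side of~\eqref{eq:xi} is a contraction with constant $t\bar z\le1/4$ in the maximum norm. This gives a unique solution with $|\xi_i^r|\le4/3$, and then the stated bound.

The $RR$ block is $\Gamma^{-1}(I+\Gamma Z_{RR})$, which is invertible since $\|\Gamma Z_{RR}\|_\infty\le1/4$. Let $X^r$ be its inverse applied to $W_{Rr}$. Then $X^r$ is the unique solution of
\begin{equation}\label{eq:X}
X^r=\varphi^r-\Gamma Z_{RR}X^r.
\end{equation}
By~\eqref{eq:green}, $\Gamma_{il}=0$ for $i\notin R_r$ and $l\in R_r$. So~\eqref{eq:X} is solved by $X^r_i=\varphi^r_i\xi^r_i$ on $R_r$ and $X^r_i=0$ elsewhere. Now $M_{qr}=(Z+I-W)_{qr}-W_{qR}X^r$, which gives~\eqref{eq:Mo}. For $q=r$, substituting~\eqref{eq:X} gives~\eqref{eq:Md}.
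\end{IEEEproof}

\subsection{Two Nonsingularity Tests}
The first test is specific to two anchors. It needs no lower bound on the probability of leaving an anchor for good.

\begin{myLem}\label{lem:two}
Let $|S|=2$ and $t=t(S)$. Suppose $\im z_i>0$ for all $i$, and put $\eta=\max_i\im z_i$ and $\sigma=\min_i\im z_i/|z_i|$. If $t\bar z\le1/4$ and $3t\eta\le\sigma$, then $Z+I-W$ is nonsingular.
\end{myLem}
\begin{IEEEproof}
Let $\xi$ be either of the two solutions in~\eqref{eq:xi}. We have $|\xi_i|\le4/3$ and $\re\xi_i\ge2/3$. Taking imaginary parts in~\eqref{eq:xi},
\[
\|\im\xi\|_\infty\le t\big(\tfrac43\eta+\bar z\|\im\xi\|_\infty\big).
\]
Thus $\|\im\xi\|_\infty\le\frac{16}9t\eta$ and $|\arg\xi_i|\le\frac83t\eta<\sigma$. Since $\arg z_i\in[\sigma,\pi-\sigma]$, it follows that $\im(z_i\xi_i)>0$. Using~\eqref{eq:xi} again, we get $\im\xi_i\le0$. Therefore
\[
\arg\xi_i\in(-\sigma,0],\qquad \arg(z_i\xi_i)\in(0,\pi-\sigma].
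\]

Write $S=\{q,r\}$. Since $Q_{qq},Q_{rr}\le1$, equation~\eqref{eq:Md} shows that $M_{qq}$ and $M_{rr}$ are nonzero, with arguments in $(0,\pi-\sigma]$. Their product has argument in $(0,2\pi-2\sigma]$. By~\eqref{eq:Mo}, each of $-M_{qr}$ and $-M_{rq}$ is zero or has argument in $(-\sigma,0]$. Their product is zero or has argument in $(-2\sigma,0]$. The two ranges are disjoint modulo $2\pi$, so $\det M\ne0$.
\end{IEEEproof}

\begin{myLem}\label{lem:sector}
If $\im z_i>0$ and $-\re z_i\le\im z_i/N$ for all $i$, then $Z+I-W$ is nonsingular.
\end{myLem}
\begin{IEEEproof}
Suppose $x\ne0$ is in the kernel, and let $K\subset\mathbb C$ be the convex hull of $0,x_1,\dots,x_N$. Then $(1+z_i)x_i=(Wx)_i\in K$. Multiplication by $1+z_i$ increases the argument by an angle in $(0,\pi)$.

If $0$ is not interior to $K$, rotate $x$ so that all nonzero $x_i$ have arguments in $[0,\pi]$. An entry of largest argument then has $(1+z_i)x_i\notin K$, a contradiction.

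So $0$ is interior. List the vertices of $K$ counterclockwise as $\zeta_1,\dots,\zeta_m$, with $m\le N$. Write $\zeta_{l+1}=\rho_le^{\jj\phi_l}\zeta_l$ cyclically, so that $\phi_l\in(0,\pi)$, $\sum_l\phi_l=2\pi$ and $\prod_l\rho_l=1$. If $\zeta_l=x_i$, the point $(1+z_i)\zeta_l$ lies on or to the left of the edge from $\zeta_l$ to $\zeta_{l+1}$. This means
\[
(\rho_l\cos\phi_l-1)\im z_i-\rho_l\sin\phi_l\,\re z_i\ge0.
\]
Hence
\[
\frac1{\rho_l}\le\cos\phi_l+\frac{\sin\phi_l}N\le1-\frac{2\phi_l^2}{\pi^2}+\frac{\phi_l}N.
\]
Take logarithms and sum. Since $\sum_l\phi_l^2\ge4\pi^2/N$, we obtain $0\le(2\pi-8)/N$, which is false.
\end{IEEEproof}

\subsection{A Stability Condition for Every Rooted Graph}
For a type in $\mathcal F$, let $h(s)=h_as^2+h_vs+h_p$ and $y(s)=s^2(\tau s+1)/h(s)$. Then $z_i=y_i(s)/\beta_i$. For $\omega>0$, direct calculation gives
\begin{gather}
\im y(\jj\omega)=\frac{\omega^3(h_v-\tau h_p+\tau h_a\omega^2)}{|h(\jj\omega)|^2}>0,\notag\\
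\psi(\omega):=-\frac{\re y(\jj\omega)}{\im y(\jj\omega)}
=\frac{h_p+(\tau h_v-h_a)\omega^2}{\omega(h_v-\tau h_p+\tau h_a\omega^2)}.\label{eq:psi}
\end{gather}
By compactness, $|h(\jj\omega)|\asymp1+\omega^2$ uniformly on $\mathcal F$. Consequently,
\begin{equation}\label{eq:size}
|y(\jj\omega)|\asymp\frac{\omega^2}{1+\omega},\qquad
\frac{\im y(\jj\omega)}{|y(\jj\omega)|}\asymp\frac{\omega}{1+\omega}.
\end{equation}

\begin{myTheo}\label{th:upper}
Consider a platoon with types in a fleet $\mathcal F$ on any rooted graph, and let $t_2=\min_{|S|=2}t(S)$. There is a constant $C$, depending only on $\mathcal F$, such that the platoon is stable whenever
\begin{equation}\label{eq:suff}
\beta_i\ge CN^\nu t_2\qquad\text{for all }i\in\mathcal N.
\end{equation}
\end{myTheo}
\begin{IEEEproof}
Fix a minimizing pair $S$. In~\eqref{eq:chi}, replace $W$ by $\rho W$ with $0\le\rho\le1$. This does not increase $t(S)$, since $\Gamma=\sum_{n\ge0}W_{RR}^n$. At $\rho=0$, $\chi$ is a product of cubics
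\[
\tau_is^3+(1+\beta_ih_{ia})s^2+\beta_ih_{iv}s+\beta_ih_{ip},
\]
which are Hurwitz because $h_{iv}>\tau_ih_{ip}$. The leading coefficient of $\chi$ is independent of $\rho$. It thus suffices to exclude roots $\jj\omega$ with $\omega\ge0$, for every $\rho$. Zero is not a root, because $I-\rho W$ is invertible.

By~\eqref{eq:psi}, every type satisfies $\psi\le C/\omega$. If $\delta=0$, then $\psi\le C/\omega^3$. If $\delta<0$, then $\psi\le0$ for $\omega\ge C$. In each case there is a constant $C_1$ such that $\psi(\omega)\le1/N$ for $\omega\ge C_1N^\nu$. Lemma~\ref{lem:sector} excludes these frequencies.

Let $0<\omega\le C_1N^\nu$ and $\beta=\min_i\beta_i$. By~\eqref{eq:size},
\[
\bar z\le\frac{C\omega}\beta,\qquad
\eta\le\frac{C\omega}{\beta}\cdot\frac{\omega}{1+\omega},\qquad
\sigma\ge\frac{c\,\omega}{1+\omega}.
\]
So $\bar z$ and $\eta/\sigma$ are both at most $CN^\nu/\beta$. If the constant in~\eqref{eq:suff} is large enough, Lemma~\ref{lem:two} excludes these frequencies too.
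\end{IEEEproof}

\subsection{The Size of the Graph Parameter}

\begin{myLem}\label{lem:t2}
The parameter $t_2$ is at most
\begin{enumerate}
\item $N-2$ on $\mathsf R(N,2)$;
\item $(CN/\ln N)^{N/3}$ on $\mathsf R(N,3)$, for $N\ge9$;
\item $2N\lfloor N/3\rfloor!$ on $\mathsf G(N)$;
\item $2N\,2^{b/3}$ on $\mathsf A(N,b)$.
\end{enumerate}
\end{myLem}
\begin{IEEEproof}
For 1), choose $S$ to contain the receivers of the rewired links. The remaining graph is acyclic, so every $\Gamma_{ii}$ equals one.

For the other parts, consider a set $T$ of three followers. For $q\in T$, let $\gamma_q$ be the probability that the walk from $q$ reaches $(T\setminus\{q\})\cup\{0\}$ before returning to $q$. Then $\Gamma_{qq}^{T\setminus\{q\}}=1/\gamma_q$. Let $B_q$ be the set of followers from which, with probability greater than $1/2$, the first vertex of $T\cup\{0\}$ visited is $q$. Time zero counts here, so $B_q\cap T=\{q\}$. The three sets $B_q$ are disjoint, and
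\begin{equation}\label{eq:basin}
\gamma_q\ge\tfrac12\Pr\nolimits_q(\text{leave $B_q$ before returning to $q$}).
\end{equation}

Put $n=\lfloor N/3\rfloor$. Some $q\in T$ has $|B_q|\le n$. For this $q$, take a shortest path $q=w_1,\dots,w_\ell$ of the walk inside $B_q$ such that $w_\ell$ hears a vehicle outside $B_q$. It exists because the graph is rooted. For $i<\ell$, all senders of $w_i$ lie in $B_q$, and none is among $w_i,w_{i+2},\dots,w_\ell$. Thus $w_i$ has at most $n-\ell+i$ senders. From $w_\ell$, the walk leaves $B_q$ with probability at least $1/n$. By~\eqref{eq:basin},
\begin{equation}\label{eq:fact}
1/\gamma_q\le2\prod_{i=1}^\ell(n-\ell+i)\le2\,n!.
\end{equation}

\emph{Part 2).} Choose $T$ to contain the receivers of the rewired links, so that every cycle meets $T$. Take $q$ and the path as above. Now $w_i$ cannot hear $w_2,\dots,w_{i-1}$ either. Its senders in $B_q$ are among $q$, its successor on the path, and at most $n-\ell$ vehicles off the path. Hence each of the $\ell$ steps, including the exit, has probability at least $1/d$, where $d=n-\ell+2$. So $1/\gamma_q\le2d^\ell$.

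Let $A=n/\ln n$, and note that $A\ln A\ge n/2$. If $d\le A$, then $d^\ell\le A^n$. If $d=xA$ with $x\ge1$, then
\[
d^\ell=d^{\,n+2-d}\le N^2(xA)^nA^{-xA}\le N^2A^n(xe^{-x/2})^n,
\]
which is at most $N^2A^n$. Take $S=T\setminus\{q\}$. Between two visits to a follower $i\notin T$, the stopped walk visits $q$. So $\Gamma^S_{ii}\le1+\Gamma^S_{qq}\le2/\gamma_q$, and $t(S)\le4N^3A^n$. This proves 2).

\emph{Parts 3) and 4).} Let $\Delta(S)>0$ be the principal minor of $I-W$ with $S$ deleted. Choose a pair $S$ maximizing $\Delta(S)$. Given $i\notin S$, let $T=S\cup\{i\}$. For every $q\in T$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
\Gamma^S_{ii}=\frac{\Delta(T)}{\Delta(S)}\le\frac{\Delta(T)}{\Delta(T\setminus\{q\})}=\frac1{\gamma_q}.
\end{equation}
Together with~\eqref{eq:fact}, this proves 3).

For 4), let follower $l$ receive $b_l$ added links, and choose $q\in T$ with $\sum_{l\in B_q}b_l\le b/3$. At $l$, the walk takes an original link with probability at least $1/(1+b_l)\ge2^{-b_l}$. A walk along original links repeats no vertex and ends at $0$. The probability in~\eqref{eq:basin} is therefore at least $2^{-b/3}$, and~\eqref{eq:cramer} gives 4).
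\end{IEEEproof}

\section{Unstable Topologies and Gain Thresholds}\label{sec:lower}

Lemma~\ref{lem:two} fails for three anchors, because three phases below $\pi$ can add up to $2\pi$. We now construct graphs in which this happens. Three groups of vehicles act as three very heavy vehicles that follow one another in a cycle.

\subsection{Loops of Three Traps}
In this subsection the gains are arbitrary, apart from $k_{ip}>0$. Define
\begin{equation}\label{eq:theta}
\kappa_i=g_ik_{ip},\quad
\theta_i=\max\Big\{\tau_i,\frac{|k_{iv}|}{k_{ip}},\sqrt{\frac{|k_{ia}|}{k_{ip}}},\frac1{\sqrt{\kappa_i}}\Big\}.
\end{equation}
Thus $\theta_i$ is the longest local time scale of vehicle $i$.

\begin{myDef}
A \emph{trap} is a set $U$ of followers, with an anchor $q\in U$ and a \emph{target} outside $U$. Its members hear only one another and the target, and the walk can reach the target from each of them. Start the walk at $q$. The \emph{escape probability} $\gamma$ is the probability of leaving $U$ before returning to $q$. If $V_i$ is the expected number of visits to $i$ before leaving $U$, the \emph{inertia} of $U$ is $\sum_{i\in U}V_i/\kappa_i$. Note that $V_q=1/\gamma$.

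A \emph{loop} consists of disjoint traps $U_1,U_2,U_3$, with anchors $q_1,q_2,q_3$, and one further follower $o$. The targets are $q_2,q_3,o$, respectively, and $o$ hears exactly $q_1$ and the leader.
\end{myDef}

A loop hears no other follower. Its characteristic polynomial therefore divides that of any platoon containing it.

\begin{myLem}\label{lem:loop}
There are absolute constants $C_0\ge5$ and $c_0>0$ with the following property. Consider a loop in which all $\theta_i\le\theta$. Let $t=t(\{q_1,q_2,q_3\})$, computed within the loop. If the three inertias lie in $[J,3J]$ and $J\ge C_0\theta^2t$, then $\chi$ has a root with real part at least $c_0/\sqrt J$.
\end{myLem}
\begin{IEEEproof}
Put $\vartheta=\theta\sqrt{t/J}\le C_0^{-1/2}$, and let $s=\zeta/\sqrt J$ with $|\zeta|\le2$. All $O(\cdot)$ terms below have absolute constants. Since $t\ge1$, equations~\eqref{eq:z} and~\eqref{eq:theta} give
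\[
z_i=\frac{s^2}{\kappa_i}(1+O(\vartheta)),\qquad t\bar z=O(\vartheta^2).
\]
For large $C_0$, Lemma~\ref{lem:schur} applies. The matrix $M$ is analytic in $\zeta$, and all $\xi^r_i=1+O(\vartheta)$.

Let $U_m$ have escape probability $\gamma_m$ and inertia $J_m$, and write $q=q_m$. Then $1-Q_{qq}=\gamma_m$, and~\eqref{eq:Md} becomes
\[
M_{qq}=\gamma_m+s^2(1+O(\vartheta))\Big(\frac1{\kappa_q}+\sum_{i\in U_m\setminus\{q\}}\frac{E^q_i\varphi^q_i}{\kappa_i}\Big).
\]
We have $E^q_i=\gamma_mV_i$. If each $\varphi_i^q$ were one, the last bracket would equal $\gamma_mJ_m$. An excursion from $q$ visits $i$ with probability $E^q_i/\Gamma_{ii}$, and then escapes with probability $1-\varphi^q_i$. Hence $E^q_i(1-\varphi_i^q)\le\gamma_m\Gamma_{ii}$. So the bracket differs from $\gamma_mJ_m$ by at most $\gamma_m\theta^2t=\gamma_m\vartheta^2J$. With $\rho_m=J_m/J\in[1,3]$, we obtain
\[
M_{qq}=\gamma_m\big(1+\rho_m\zeta^2+O(\vartheta)\big).
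\]

By~\eqref{eq:Mo}, $M_{qr}=-Q_{qr}(1+O(\vartheta))$ for $q\ne r$. The only nonzero off-diagonal entries of $Q$ are $Q_{q_1q_2}=\gamma_1$, $Q_{q_2q_3}=\gamma_2$ and $Q_{q_3q_1}=\gamma_3/2$. Therefore
\begin{equation}\label{eq:limit}
\frac{\det M}{\gamma_1\gamma_2\gamma_3}=\prod_{m=1}^3(1+\rho_m\zeta^2)-\frac12+O(\vartheta).
\end{equation}

Put $\mu=-\zeta^2$ and consider $\prod_m(1-\rho_m\mu)=1/2$. By symmetry, assume $\rho_1\ge\rho_2\ge\rho_3$. On $\mu\le1/\rho_1$ there is exactly one solution, and it is simple. For larger real $\mu$, the product is positive only on $(1/\rho_2,1/\rho_3)$. There it is at most
\[
(3\mu-1)^2(1-\mu)\le32/81<1/2.
\]
So the other two solutions are nonreal. They satisfy $|\mu|\le2$, since otherwise every factor has modulus greater than one. Thus the polynomial in~\eqref{eq:limit} has a zero with $\re\zeta>0$ and $|\zeta|\le\sqrt2$.

Suppose no constants $C_0,c_0$ work. Then there is a sequence of loops with $\vartheta\to0$ whose $n$th determinant has no zero in the disc with $\re\zeta\ge1/n$. Along a subsequence, $(\rho_1,\rho_2,\rho_3)$ converges in $[1,3]^3$. By~\eqref{eq:limit} and Hurwitz's theorem, zeros of these determinants converge to a point with $\re\zeta>0$. This is a contradiction.
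\end{IEEEproof}

In particular, take three copies of one trap with escape probability $\gamma$. Give all vehicles the same type in $\mathcal F$ and the same coupling gain $\beta$. The inertias are equal and at least $1/(\gamma\beta h_p)$, and we can take $\theta^2=C(1+1/\beta)$. Lemma~\ref{lem:loop} then gives instability whenever
\begin{equation}\label{eq:unstable}
1+\beta\le\frac{c}{\gamma t}.
\end{equation}

\subsection{Three Families of Traps}

\subsubsection{Relay traps}
For large $N$, let
\[
D=\lfloor N/\ln N\rfloor,\qquad n=\lfloor(N-1)/3\rfloor-2D.
\]
A \emph{pool} consists of an anchor, chain vehicles $w_1,\dots,w_n$, $D-1$ return vehicles and $D$ exit vehicles. Three pools and the vehicle $o$ fit among $N$ followers. For $2\le\ell\le n$ and $1\le f\le D$, form a trap $U(\ell,f)$ from a pool as follows.
\begin{itemize}
\item The anchor hears $w_1$. Each return vehicle hears the anchor.
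\item For $i<\ell$, $w_i$ hears $w_{i+1}$ and all return vehicles.
\item $w_\ell$ hears $D-f$ return vehicles and $f$ exit vehicles. These $f$ exit vehicles hear the target.
\end{itemize}
Unused followers lie outside the traps and hear only the leader. The escape probability is $\gamma=fD^{-\ell}$.

In a loop of relay traps, every cycle passes through an anchor, so $t\le N$. If the three anchors hear the leader in place of their chains, the graph becomes a rooted DAG. The graph with the loop thus belongs to $\mathsf R(N,3)$. Since $D^{2D}\le e^{2N}$, there is an absolute $c>0$ such that
\begin{equation}\label{eq:Dn}
\frac{D^n}{C_0N}\ge\frac{D^{N/3}e^{-2N}}{C_0N^2}\ge\Big(\frac{cN}{\ln N}\Big)^{N/3}.
\end{equation}

\subsubsection{Factorial traps}
This family follows~\cite{aksoy}. Take $w_1,\dots,w_n$ with $n\ge2$, anchor $w_1$ and target $w_{n+1}$. Vehicle $w_i$ hears $w_1,\dots,w_{i-1}$ and $w_{i+1}$. Let $f_i$ be the probability of reaching $w_{n+1}$ before $w_1$ from $w_i$. Then $f_1=0$, $f_2=\gamma$, and
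\[
if_i=f_1+\dots+f_{i-1}+f_{i+1},\qquad2\le i\le n.
\]
This gives $f_3-f_2=\gamma$. Subtracting consecutive equations gives $f_{i+1}-f_i=i(f_i-f_{i-1})$ for $i\ge3$. Hence $1\ge f_{n+1}-f_n=n!\,\gamma/2$, that is, $\gamma\le2/n!$. Every other member hears the anchor, so its diagonal entry of $\Gamma$ is at most $n$. A loop of three copies has $t\le3n^2$.

\subsubsection{Broadcast traps}
Take $n\ge1$ consecutive vehicles of a predecessor-following platoon. The last one is the anchor, and the predecessor of the first is the target. Add a link from the anchor to each of the other $n-1$ vehicles. Then $\gamma=2^{-(n-1)}$.

To form a loop, place $o,U_3,U_2,U_1$ in this order behind the leader, and let $o$ also hear $q_1$. This uses $3n+1$ followers and $3n-2$ added links. Deleting the anchors leaves an acyclic graph, so $t=3n-2$.

\subsection{The Thresholds}

\begin{myTheo}\label{th:main}
Fix a fleet $\mathcal F$, and let $\nu$ be given by~\eqref{eq:nu}. There are $c,C>0$ such that the following hold for all sufficiently large $N$.
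\begin{enumerate}
\item For $b\in\{1,2\}$,
\[cN^{1+\nu}\le\beta^*(\mathsf R(N,b))\le CN^{1+\nu}.\]
\item For three rewired links,
\[\Big(\frac{cN}{\ln N}\Big)^{N/3}\le\beta^*(\mathsf R(N,3))\le\Big(\frac{CN}{\ln N}\Big)^{N/3}.\]
\item For all rooted graphs,
\[cN^{-3}\lfloor N/3\rfloor!\le\beta^*(\mathsf G(N))\le CN^{1+\nu}\lfloor N/3\rfloor!.\]
\item For $1\le b\le N-3$,
\[c\,2^{b/3}/b\le\beta^*(\mathsf A(N,b))\le CN^{1+\nu}2^{b/3}.\]
\end{enumerate}
In each case, there is one graph in the class on which identical vehicles of a type in $\mathcal F$ are unstable for every common coupling gain below the lower bound.
\end{myTheo}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{th:upper} and Lemma~\ref{lem:t2}. For the lower bounds, give every vehicle one type attaining $\delta$, and a common coupling gain $\beta$.

\emph{Part 1).} Split the followers into $m=\lfloor N/2\rfloor$ layers. Layer $m-1$ has $d=N-m+1$ vehicles, and every other layer has one. Each vehicle outside layer $1$ hears the entire preceding layer. Layers $1$ and $m$ hear the leader. This is a rooted DAG. Rewire one link so that layer $1$ hears layer $m$ in place of the leader. The graph stays rooted.

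On vectors that are constant on layers, $W$ acts as a weighted cyclic shift whose weights have product $d/(d+1)$. So $I-W$ has the eigenvalue
\[
\lambda=1-\Big(\frac d{d+1}\Big)^{1/m}e^{2\pi\jj/m}.
\]
It satisfies $0<\re\lambda\le C/N^2$ and $|\im\lambda|\asymp|\lambda|\asymp1/N$. The polynomial $\chi$ has the factor
\begin{equation}\label{eq:cubic}
s^2(\tau s+1)+\beta\lambda h(s).
\end{equation}
As $\beta\to0$, two of its roots are $\pm\sqrt{-\beta\lambda h_p}\,(1+o(1))$. Since $\lambda$ is nonreal, one of them has positive real part.

As $\beta$ increases, a root stays in the open right half-plane until~\eqref{eq:cubic} has an imaginary root. Such a root is nonzero; call its modulus $\omega$. Then $y(\jj\omega)$ equals $-\beta\lambda$ or $-\beta\bar\lambda$, so
\[
\psi(\omega)=\re\lambda/|\im\lambda|\le C/N.
\]
By~\eqref{eq:psi}, $\psi\ge c/\omega$ if $\delta>0$, and $\psi\ge c/(\omega+\omega^3)$ if $\delta=0$. If $\delta<0$, then $\psi\ge1$ for $\omega\le c$. In all cases $\omega\ge cN^\nu$. By~\eqref{eq:size}, $\beta=|y(\jj\omega)|/|\lambda|\ge cN^{1+\nu}$.

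\emph{Part 2).} Apply~\eqref{eq:unstable} and~\eqref{eq:Dn} to three relay traps $U(n,1)$.

\emph{Part 3).} Apply~\eqref{eq:unstable} to three factorial traps with $n=\lfloor(N-1)/3\rfloor$. Any remaining followers hear the leader. Here $t\le N^2$ and $n!\ge\lfloor N/3\rfloor!/N$.

\emph{Part 4).} Use broadcast traps with $n=\lceil b/3\rceil$. Then $t=3n-2\le b$ and $3n+1\le N$. By~\eqref{eq:unstable}, the claim holds once $2^{b/3}/b$ exceeds a constant. For the remaining values of $b$, use $n=1$. That loop is a directed four-cycle, for which $I-W$ has a nonreal eigenvalue. By the discussion of~\eqref{eq:cubic}, it is unstable for all $\beta$ below a positive constant. Decreasing $c$ completes the proof.
\end{IEEEproof}

By 2) and 3), $\beta^*(\mathsf R(N,b))=N^{(1/3+o(1))N}$ uniformly in $b\ge3$. The graphs in 4) show that an exponential threshold needs neither large in-degrees nor a missing predecessor link: every follower hears its predecessor and at most one other vehicle.

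\begin{myRem}
For identical vehicles with Riccati gains, the sufficient condition of~\cite{tuna,zhang} is $\beta\ge1/(2\lambda_0)$. Here $\lambda_0$ is the least real part of an eigenvalue of $I-W$, which is one minus the spectral radius of $W$. Take a single relay trap with $N-2D$ chain vehicles, $f=1$, and the leader as target. This graph is in $\mathsf R(N,1)$, and
\[
N/\lambda_0\ge\operatorname{tr}(I-W)^{-1}\ge1/\gamma=D^{N-2D}.
\]
That condition thus asks for $\beta\ge N^{(1-o(1))N}$. Theorem~\ref{th:upper} certifies $\beta=CN^2$, and allows heterogeneous vehicles.
\end{myRem}

\subsection{Arbitrary Degree-Based Gains}
The examples above use three equal inertias. One might hope to avoid them by giving the vehicles very different gains. We show that the graph can compensate for such differences.

Fix any lags $\tau_i>0$. A \emph{gain table} specifies, for every follower $i$ and every in-degree $g\in\mathcal N$, the vector $k_i$ used when $g_i=g$. We require only $k_{ip}>0$, which is necessary for stability on DAGs~\cite{zheng18}. The table may depend on $N$ and on all lags. Let $\theta$ and $\bar\kappa$ be the largest values of $\theta_i$ and $\kappa_i$ in~\eqref{eq:theta} over the table. The dimensionless number $\theta^2\bar\kappa$ is the squared ratio of the time scales $\theta$ and $\bar\kappa^{-1/2}$.

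\begin{myTheo}\label{th:table}
There are absolute constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and a gain table satisfies
\[
\theta^2\bar\kappa\le(cN/\ln N)^{N/3},
\]
then some graph in $\mathsf R(N,3)$ gives a closed-loop pole with real part at least $c/(\theta\sqrt N)$.
\end{myTheo}
\begin{IEEEproof}
Fix three disjoint pools and the vehicle $o$. Put $J=C_0N\theta^2$. In each pool, list the relay traps in the order
\[
U(2,D),\dots,U(2,1),U(3,D),\dots,U(3,1),\dots,U(n,1).
\]
Within any of these traps, chain vehicles have in-degree $D$ and all others have in-degree one. So the $\kappa_i$ of a member does not change along the list, and $1/\kappa_i\le\theta^2$.

The expected numbers of visits are as follows. The anchor has $1/\gamma$, and $w_i$ has $D^{1-i}/\gamma$. Each return vehicle has between $1/(D\gamma)$ and $1/((D-1)\gamma)$, since $w_1$ hears all of them and $\sum_{i\ge1}D^{-i}=1/(D-1)$. The exit vehicles have one visit in total.

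From one trap to the next, $1/\gamma$ at most doubles. The visits to the anchor, the existing chain vehicles and the return vehicles thus grow by a factor of at most $2D/(D-1)\le5/2$, for $D\ge5$. A newly included chain vehicle has exactly one visit. Consecutive inertias $J'$ and $J''$ therefore satisfy
\begin{equation}\label{eq:step}
J''\le\tfrac52J'+2\theta^2.
\end{equation}

In the first trap, $1/\gamma=D$ and an excursion visits at most four members. Its inertia is at most $4D\theta^2<J$. The last trap has inertia at least $D^n/\bar\kappa$, which is at least $J$ by the hypothesis and~\eqref{eq:Dn}. Choose the first trap with inertia at least $J$. By~\eqref{eq:step}, its inertia is at most $3J$.

Join the three chosen traps into a loop. The graph lies in $\mathsf R(N,3)$ and has $t\le N$. Lemma~\ref{lem:loop} gives a pole with real part at least $c_0/(\theta\sqrt{C_0N})$.
\end{IEEEproof}

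\begin{myRem}
For types in a fleet and a common coupling gain, $\theta^2\bar\kappa\le C(1+\beta)$. By Theorem~\ref{th:main}, a table with $\theta^2\bar\kappa\le(CN/\ln N)^{N/3}$ then stabilizes all of $\mathsf R(N,3)$. So the bound on $\theta^2\bar\kappa$ in Theorem~\ref{th:table} is optimal up to the constant inside the power.
\end{myRem}

\section{Application to the ARE-Based Design}\label{sec:are}

Let $(A_\tau,B_\tau)$ be the state matrices of a vehicle with lag $\tau$. The design in~\cite[Theorem~3]{zheng18} takes $h^T=B_\tau^TP$, where $P\succ0$ solves
\[
PA_\tau+A_\tau^TP-PB_\tau B_\tau^TP+\varepsilon I_3=0,\qquad\varepsilon>0.
\]
Its multiplier $\alpha_i$ is our $\beta_i/g_i$, so its condition reads $\beta_i\ge1/2$.

\begin{myLem}
If $(\tau,\varepsilon)$ ranges over a nonempty compact subset of $(0,\sqrt3\,]\times(0,\infty)$, the resulting types form a fleet. For $\varepsilon=1$, the number $\tau h_v-h_a$ has the sign of $\tau-1/\sqrt5$.
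\end{myLem}
\begin{IEEEproof}
We have $(sI-A_\tau)^{-1}B_\tau=[1,s,s^2]^T/(s^2(\tau s+1))$. The return-difference identity~\cite{kalman} states that, at $s=\jj\omega$,
\[
|s^2(\tau s+1)+h(s)|^2=\omega^4(1+\tau^2\omega^2)+\varepsilon(1+\omega^2+\omega^4).
\]
Comparing coefficients gives
\begin{gather*}
h_p^2=\varepsilon,\qquad h_v^2=\varepsilon+2h_p(1+h_a),\\
(1+h_a)^2=1+\varepsilon+2\tau h_v.
\end{gather*}
The optimal closed loop is stable, so $h_p$, $h_v$ and $1+h_a$ are positive. The last equation gives $1+h_a>\max\{1,h_p\}$. Hence $h_a>0$ and $h_v>\sqrt3\,h_p\ge\tau h_p$. Compactness follows from the continuity of $P$ in $(\tau,\varepsilon)$.

The last equation also gives $2(\tau h_v-h_a)=h_a^2-\varepsilon$. For $\varepsilon=1$,
\[
\tau=\frac{(1+h_a)^2-2}{2\sqrt{3+2h_a}}.
\]
This is increasing in $h_a>0$ and equals $1/\sqrt5$ at $h_a=1$.
\end{IEEEproof}

For example, the vehicles simulated in~\cite{zheng18} have lags from $0.29$~s to $0.55$~s. With $\varepsilon=1$, they form a fleet with $\nu=1$. A coupling gain of $1/2$ stabilizes every rooted DAG of these types. The threshold is $\Theta(N^2)$ for one or two rewired links, and $(\Theta(N/\ln N))^{N/3}$ for three.

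Individual tuning does not remove the jump. If the $\beta_i$ are chosen in $[1/2,\bar\beta]$ as functions of identity and in-degree, then $\theta^2\bar\kappa\le C\bar\beta$. By Theorem~\ref{th:table}, stability on all of $\mathsf R(N,3)$ still requires $\bar\beta\ge(cN/\ln N)^{N/3}$ for large $N$.

\section{Conclusion}\label{sec:end}

This paper has measured how far degree-based static control of heterogeneous platoons extends beyond acyclic graphs. For compact fleets with positive gains and $h_v>\tau h_p$, on unweighted rooted graphs, we found that: (1) stability can be certified from the graph with two vehicles deleted (Theorem~\ref{th:upper}); (2) the worst-case coupling gain is polynomial for two rewired links and $N^{(1/3+o(1))N}$ for three or more (Theorem~\ref{th:main}). Arbitrary gain tables face the same jump in the spread of their time scales (Theorem~\ref{th:table}).

The upper bounds concern asymptotic stability only, and give no guarantee on convergence rate or string stability. Polynomial gaps remain in parts 3) and 4) of Theorem~\ref{th:main}, and the constant inside the power in part 2) is not determined. It would also be useful to know whether the jump persists under a time-headway spacing policy.

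\end{document}
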